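# The Approximability of Outlier Removal for $p$-Laplacian Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a graph with $m$ edges when up to $k$ of the given labels may be discarded. Kyng, Rao, Sachdeva and Spielman showed that the best labels to discard can be found in polynomial time if smoothness is measured by the largest gradient, and that finding them is NP-hard for the 2-Laplacian. We determine how much of their positive result survives for finite $p$. Assuming the Dense versus Random conjecture, the optimal $p$-Laplacian energy cannot be approximated within $m^{1-1/p-\epsilon}$. For every fixed $p\ge2$, we give an algorithm with ratio $\widetilde O(m^{1-1/p})$. In particular, the threshold for the Laplacian on $n$ vertices is $\sqrt n$.

On directed graphs the lower bound rises to $m^{1-\epsilon}$, and their algorithm is already essentially optimal.

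## 1 Introduction

Let $G=(V,E,\ell)$ be an undirected graph with positive edge lengths, and let $v_0:T\to\mathbb R$ label a set $T\subseteq V$ of terminals. Suppose that up to $k$ of the labels are wrong. The problem of *$l_0$-vertex regularization for $l_p$* asks for the smoothest function that agrees with the rest:

$$
\min_{v\in\mathbb R^V}\ \mathcal E(v)=\sum_{(x,y)\in E}\left(\frac{|v(x)-v(y)|}{\ell(x,y)}\right)^p
\quad\text{subject to}\quad \|v(T)-v_0(T)\|_0\le k. \tag{1}
$$

Kyng et al. (2015, Theorems 7.2 and 7.4) found a contrast between two cases of this problem. When the sum is replaced by a maximum, their algorithm Outlier solves it exactly. When $p=2$, it is NP-hard.

These results leave a wide gap. A sum of $m$ terms is at most $m$ times the largest, so Outlier approximates (1) within a factor of $m$. The hardness proof does not exclude a factor of $1.01$. We close this gap, up to $m^{\epsilon}$, for every $p\ge2$.

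### 1.1 Contributions

Let $n=|V|$ and $m=|E|$. The exponent $p$ is fixed, and $\widetilde O$ hides a power of $\log m$ that depends on $p$.

**Hardness of approximation:** For every $p>1$ and $\epsilon>0$, no polynomial-time algorithm has ratio $m^{1-1/p-\epsilon}$, assuming the Dense versus Random conjecture. A worst-case assumption on 3SAT excludes the ratio $2^{(\log m)^{1-\epsilon}}$ (Section 3).

**A matching algorithm:** For every $p\ge2$, a deterministic algorithm has ratio $\widetilde O(m^{1-1/p})$, and ratio $\widetilde O(\sqrt n)$ when $p=2$. It runs in polynomial time when labels and lengths are polynomially bounded integers, as they are in the hard instances (Section 4).

**Directed graphs:** Under the same conjecture, the ratio $m$ of Outlier cannot be improved to $m^{1-\epsilon}$ (Section 5).

### 1.2 Relation to Prior Work

The closest result is the NP-hardness theorem of Kyng et al. (2015), proved from minimum bisection. We know of no earlier constant-factor hardness for (1), and of no earlier ratio sublinear in the size of the instance.

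The problem becomes tractable if outliers are charged a price instead of being limited to a budget. Over a finite set of values this follows from the minimum-cut construction of Ishikawa (2003). Han, Gómez and Pang (2022) treat continuous values. Choosing the price appropriately gives either a constant ratio with $2k$ outliers, in the manner of Burch et al. (2003), or ratio $O(k)$ with $k$ outliers. Our algorithm starts from this relaxation. It also borrows the decomposition of a low-stretch tree from the preconditioners of Spielman and Teng (2014).

Dense subgraph problems have been used to prove hardness for other problems with exact budgets. Examples are flow interdiction (Chestnut and Zenklusen, 2017) and low-rank approximation with outliers (Bhaskara and Kumar, 2018). Our directed reduction is of this familiar kind. The undirected case needs a new gadget, whose length determines the exponent $1-1/p$.

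## 2 Notation and Basic Definitions

**Assignments.** An assignment is a function $v:V\to\mathbb R$. It **keeps** a terminal $t$ if $v(t)=v_0(t)$, and $\mathsf{out}(v)$ counts the terminals it does not keep. It is **feasible** if $\mathsf{out}(v)\le k$. We call $\mathcal E(v)$ its **energy**, and write $\mathsf{OPT}$ for the value of (1).

**Lattices.** Let $\vee$ and $\wedge$ denote pointwise maximum and minimum. A **lattice** is a set of assignments closed under both. A function $F$ on a lattice is **submodular** if
$$F(u\vee v)+F(u\wedge v)\le F(u)+F(v),$$
and **modular** if equality always holds. The energy on any set of edges is submodular, by convexity of $|\cdot|^p$. The number of outliers in any set of vertices is modular. If $F$ is also nonnegative, then $F(u\vee v)$ and $F(u\wedge v)$ are each at most $F(u)+F(v)$.

**Dense Subgraphs.** Let $\Gamma$ be a graph on $N$ vertices, and let $e(S)$ count its edges inside $S$. Define $\mu(\Gamma,d)$ to be the least size of a set $S$ with $2e(S)>d|S|$, or $\infty$ if there is none.

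We use the following special case of a conjecture arising from Bhaskara et al. (2010). The general form is Conjecture 1.4 in Chlamtáč, Dinitz and Makarychev (2017).

**Conjecture 2.1 (Dense versus Random).** *Fix $0<\alpha<1/4$ and let $K=\lceil N^\alpha\rceil$. No polynomial-time algorithm distinguishes, with high probability, the random graph $G(N,N^{\alpha-1})$ from an arbitrary $N$-vertex graph that has a $K$-vertex subgraph of average degree at least $K^{\alpha/2}$.*

Our worst-case assumption is **Almost-ETH** (Manurangsi, 2026): for no $\gamma>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$.

## 3 Hardness of $l_0$-Regularization for $l_p$

We reduce the estimation of $\mu(\Gamma,d)$ to (1). The outlier budget will force a set $S$ to be dense, and the energy will measure its size. Proofs are in Appendix A.

### 3.1 Wires

Write $\mathsf{cut}(S)$ for the number of edges leaving $S$. Then
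$$2e(S)-d|S|=\sum_{u\in S}(\deg u-d)-\mathsf{cut}(S). \tag{2}$$
We therefore want a gadget that charges one outlier for each cut edge.

An **anchor** at a vertex $z$ is a new terminal joined only to $z$, by an edge of length 1. An assignment **pins $z$ at $s$** if it keeps an anchor at $z$ labeled $s$.

Let $h\ge2$ be even. A **wire** is a path $z_{-h},\dots,z_h$ whose edges have length $h$.

- For $0<|i|<h$, the vertex $z_i$ has four anchors, labeled $-h,-i,i,h$.
- The middle vertex $z_0$ has two anchors, labeled $\pm h$.
- All anchors at the two ends have labels $\pm h$.

The constant assignments $\pm h$ pin every interior vertex. The ramps $v(z_i)=i$ and $v(z_i)=-i$ pin all but $z_0$, and have energy only
$$\omega=2h^{1-p}.$$
Joining opposite ends without losing a label costs much more.

**Lemma 3.1.** *If $\mathcal E(v)<4^{-p}$ and $v$ pins every vertex of a wire, then it pins both ends at the same value.*

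### 3.2 The Reduction

Let $\Gamma$ have $N$ vertices and maximum degree at most $\Delta$, and let $1\le d\le\Delta$ be an integer. Take $h$ to be the least even positive integer with $h^{p-1}\ge2^{p+1}N\Delta$. The terminals of the instance are its anchors.

1. For each vertex $u$ of $\Gamma$, create a **hub** with $\Delta+d$ anchors labeled $-h$ and $\Delta+\deg u$ anchors labeled $h$.
2. For each edge of $\Gamma$, join the two hubs by a wire.
3. Create a **ground** vertex with $N\Delta$ anchors labeled $-h$. Join it to each hub by $\Delta$ paths, each with $2h$ edges of length $h$ and no interior anchors.
4. Let $k_0$ be the number of terminals kept by the constant assignment $-h$. Set $k=|T|-k_0-1$.

The graph is connected and has $m=O(N\Delta h)=O((N\Delta)^{p/(p-1)})$ edges.

**Theorem 3.2.** *For $p>1$ and $\mu=\mu(\Gamma,d)$, this instance satisfies*
$$2^{-p}\Delta\omega\min\{\mu,N\}\le\mathsf{OPT}\le2\Delta\omega\mu .$$

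**Theorem 3.3 (Hardness of approximation).** *Fix $p>1$ and $0<\epsilon<1-1/p$. Consider (1) with integer labels and lengths of absolute value at most $m$.*

1. *Under Conjecture 2.1, no polynomial-time algorithm has ratio $O(m^{1-1/p-\epsilon})$.*
2. *Under Almost-ETH, no deterministic polynomial-time algorithm has ratio $2^{(\log m)^{1-\epsilon}}$.*

## 4 Algorithms

A more economical gadget might seem able to raise the exponent in Theorem 3.3. The next theorem rules this out for $p\ge2$. We outline the algorithm here and analyze it in Appendix B.

**Theorem 4.1 (Matching approximation).** *Fix $p\ge2$. Suppose the labels and lengths are integers of absolute value at most $W$. A deterministic algorithm finds a feasible assignment of energy $\widetilde O(m^{1-1/p})\cdot\mathsf{OPT}$ in time polynomial in $n$, $m$ and $W$. For $p=2$, the ratio can be made $\widetilde O(\sqrt n)$.*

For non-integer $p$, time counts real arithmetic operations, including powers.

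After rounding and rescaling, we may assume that $G$ is connected and that we know a set $R\subset\mathbb R$ of polynomial size for which some feasible $v^*:V\to R$ has $\mathcal E(v^*)\le1$. Set
$$J=\lceil\log_{4/3}(3m+1)\rceil,\qquad A=6J+6,\qquad \tau=200A,\qquad \rho=\tau m^{1-1/p}.$$

### 4.1 Pruning the Relaxation

For a lattice $\mathcal L\subseteq R^V$ containing $v^*$, define
$$\lambda=\max_{v\in\mathcal L}\frac{k+\frac12-\mathsf{out}(v)}{\mathcal E(v)+1}>0,
\qquad \pi(v)=\frac{k+\frac12-\mathsf{out}(v)}{\lambda}.$$
We call $\pi(v)$ the **surplus** of $v$. An assignment, in $\mathcal L$ or not, is feasible exactly when its surplus is nonnegative. Let
$$\Psi=\mathcal E+1-\pi,\qquad \Phi=\mathcal E+\Psi.$$
Both functions are submodular and nonnegative on $\mathcal L$. Hence every $v\in\mathcal L$ satisfies
$$\mathcal E(v)\le\Phi(v),\qquad -\Phi(v)\le\pi(v)\le\mathcal E(v)+1. \tag{3}$$
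An assignment with small $\Phi$ thus has low energy and is nearly feasible.

**Lemma 4.2.** *In polynomial time we can find a lattice $\mathcal L\ni v^*$ with the following property. For all $b\in\mathcal L$ and $x,y\in V$, we can compute $g_{xy}\in\mathcal L$ with*
$$g_{xy}(x)\ge b(x),\qquad g_{xy}(y)\le b(y),\qquad \Phi(g_{xy})\le3.$$
*We can also compute a member of $\mathcal L$ with $\Psi=0$.*

### 4.2 Supports on One Side

An assignment with $\Psi=0$ is feasible. However, it may keep far more labels than required and spend correspondingly more energy. We split it using $\vee$ and $\wedge$ until its surplus is small or it can no longer be split.

A **support family** for $b$ consists of assignments $g_x\in\mathcal L$, one for each $x\in V$, with $g_x(x)=b(x)$ and $\Phi(g_x)\le A$. We require that either all $g_x\le b$ or all $g_x\ge b$.

**Lemma 4.3.** *In polynomial time we can find a feasible $b\in\mathcal L$ with $\Psi(b)\le A$ and, if $\pi(b)>\rho$, a support family for $b$.*

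If $\pi(b)\le\rho$, then $\mathcal E(b)\le\rho+A$ and we return $b$.

### 4.3 Patching Along a Tree

In the remaining case, we cut a low-stretch spanning tree into pieces. We express most of the surplus of $b$ as a sum of gains, each obtained by changing a nearly feasible assignment on one piece. There are few such assignments, so one of them is offered enough gain to become feasible.

**Lemma 4.4.** *Given $b\in\mathcal L$ with $\Psi(b)\le A$ and $\pi(b)>\rho$, and a support family for $b$, we can find a feasible assignment of energy $\widetilde O(m^{1-1/p})$ in polynomial time.*

## 5 Directed Graphs

In the directed model of Kyng et al. (2015), an arc $(x,y)$ has gradient $\max\{v(x)-v(y),0\}/\ell(x,y)$. The energy is the sum of the $p$-th powers of these gradients. They note that Outlier applies in this model too, so it again has ratio $m$. Here Theorem 4.1 has no analog.

**Theorem 5.1.** *Fix $p\ge1$ and $0<\epsilon<1$. Under Conjecture 2.1, no polynomial-time algorithm approximates the directed version of (1) within $m^{1-\epsilon}$.*

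The proof is in Appendix C.

**Conclusion.** For $p\ge2$, the approximation exponent of (1) is $1-1/p$ on undirected graphs and $1$ on directed graphs. The upper bounds are unconditional, while the matching lower bounds rest on Conjecture 2.1. We leave open whether Theorem 3.3 is tight for $1<p<2$. Our wires use many label values, so the undirected problem with two label values also remains open.

## References

J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities. *STOC*, 2010.

A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips and E. Sundberg. A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*, 2003.

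S. Chestnut and R. Zenklusen. Hardness and approximation for network flow interdiction. *Networks*, 2017.

E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union. *SODA*, 2017. arXiv:1611.07866.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

M. Elkin, Y. Emek, D. Spielman and S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.*, 2008.

S. Han, A. Gómez and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. Preprint, 2022.

H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. PAMI*, 2003.

R. Kyng, A. Rao, S. Sachdeva and D. Spielman. Algorithms for Lipschitz learning on graphs. *COLT*, 2015. arXiv:1505.00290.

P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, revision of October 2026.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory B*, 2000.

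D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

## A Proofs of Hardness

If $\mathcal E(v)<4^{-p}$, every gradient has absolute value below $1/4$. A vertex pinned at $s$ then has value within $1/4$ of $s$. Labels are integers, so no vertex is pinned at two values.

**Proof of Lemma 3.1:** Let $z_i$ be pinned at $s_i$. Then
$$|s_{i+1}-s_i|<h/4+1/2\le h/2.$$
We have $s_0=\pm h$. For $0<i\le h/2$, every label at $z_i$ other than $s_0$ is at distance at least $h/2$ from $s_0$. By induction, $s_{h/2}=s_0$.

For $i\ge h/2$, every label at $z_i$ has absolute value at least $h/2$, so the sign of $s_i$ cannot change. Thus $s_h=s_0$. By symmetry, $s_{-h}=s_0$. $\square$

**Proof of Theorem 3.2:** For the upper bound, let $|S|=\mu$ and $2e(S)>d|S|$. Give the hubs of $S$ the value $h$, and give the other hubs and the ground the value $-h$. Interpolate linearly on wires and ground paths. Give each anchor the value of its neighbor.

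Relative to the constant $-h$, each hub $u\in S$ gains $\deg u-d$ kept terminals, and each wire leaving $S$ loses one. By (2), the assignment is feasible. Its energy is $(\mathsf{cut}(S)+\Delta|S|)\omega\le2\Delta\omega\mu$.

For the lower bound, let $v$ be feasible. Our choice of $h$ gives $2^{-p}\Delta\omega N\le4^{-p}$, so we may assume $\mathcal E(v)<4^{-p}$. Let $S$ be the set of hubs pinned at $h$, and $X$ the set of unpinned hubs. We again count kept terminals relative to the constant $-h$.

- The hubs contribute $\sum_{u\in S}(\deg u-d)-(\Delta+d)|X|$.
- Each interior wire vertex contributes $0$ if pinned and $-1$ otherwise. At least $\mathsf{cut}(S)-\Delta|X|$ wires have ends pinned at opposite values. Each of these has an unpinned interior vertex, by Lemma 3.1.
- The ground contributes $0$ if pinned and $-N\Delta$ otherwise.

Feasibility and (2) give
$$1\le 2e(S)-d|S|-N\Delta\cdot\mathbf 1[\text{the ground is unpinned}].$$
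Since $2e(S)\le N\Delta$, the ground is pinned and $|S|\ge\mu$.

Each of the $\Delta|S|$ paths from the ground to $S$ rises by at least $2h-1/2\ge h$. By convexity, each has energy at least $2h\,(2h)^{-p}=2^{-p}\omega$. $\square$

**Proof of Theorem 3.3:** For the first part, take $\alpha=\epsilon/4$, $\Delta=\lceil2N^\alpha\rceil$ and $d=\lfloor N^{\alpha^2/3}\rfloor$. In the dense case of Conjecture 2.1, $\mu\le\lceil N^\alpha\rceil$.

In the random case, the maximum degree is at most $\Delta$ with high probability. A set of $t\le N^{1-\alpha}$ vertices spans at most $t/2$ edges in expectation. By the Chernoff bound, it spans more than $dt/2$ with probability at most $(\mathrm e/d)^{dt/2}$. Since
$$\sum_{t\ge1}\bigl(N(\mathrm e/d)^{d/2}\bigr)^t=o(1),$$
we have $\mu>N^{1-\alpha}$ with high probability.

Given $\Gamma$, answer "dense" if some degree exceeds $\Delta$. Otherwise apply the reduction. By Theorem 3.2, the two cases have optima separated by a factor $\Omega(N^{1-2\alpha})$. The assumed algorithm distinguishes them, because
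$$m^{1-1/p-\epsilon}=O((N\Delta)^{1-\epsilon})=O(N^{1-3\alpha}).$$

For the second part, let $\delta=2^{-(\log M)^{1-\epsilon/2}}$. Theorem 1 of Manurangsi (2026) states that, under Almost-ETH, no polynomial-time algorithm given an $M$-vertex graph and an integer $K$ can distinguish these cases:

- the graph has a $K$-clique;
- every $K$ vertices span at most $\delta\binom K2$ edges.

We may assume $K\ge3$. Put $d=K-2$. In the first case, $\mu\le K$. In the second, sets of fewer than $K$ vertices have average degree at most $d$. By averaging, sets of $t\ge K$ vertices have average degree at most $\delta t$. Thus $\mu\ge d/\delta$.

Add isolated vertices until there are $N=M^2\ge d/\delta$ vertices. This leaves $\mu$ unchanged. With $\Delta=M$, Theorem 3.2 gives a gap of $\Omega(1/\delta)$. As $m=M^{O(1)}$, this exceeds $2^{(\log m)^{1-\epsilon}}$ for large $M$. $\square$

## B Analysis of the Algorithm

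### B.1 Pruning and Supports

**Proof of Lemma 4.2:** Start with $\mathcal L=R^V$. For $x,y\in V$ and $s,t\in R$, let
$$\mathcal L(x,s,y,t)=\{v\in\mathcal L: v(x)\ge s,\ v(y)\le t\}.$$
Both this set and its complement in $\mathcal L$ are lattices. If one of these sets is nonempty and has $\Phi>3$ throughout, delete it from $\mathcal L$, recompute $\lambda$, and repeat.

At every stage $\Phi(v^*)=2\mathcal E(v^*)+1-\pi(v^*)\le3$, so $v^*$ survives. There are at most $n^2|R|^2$ deletions. At the end, a minimizer of $\Phi$ on $\mathcal L(x,b(x),y,b(y))$ serves as $g_{xy}$.

For the running time, identify $v$ with the set $\{(x,s)\in V\times R:s\le v(x)\}$. Each deletion imposes the implication $v(x)\ge s\Rightarrow v(y)>t$. Our lattices are therefore explicitly described ring families, on which submodular functions can be minimized in strongly polynomial time (Schrijver, 2000).

The iteration of Dinkelbach (1967) finds $\lambda$ and an assignment attaining it, which has $\Psi=0$. It uses $O(n)$ such minimizations, because after the first step the numerators of its improving iterates strictly decrease. $\square$

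**Proof of Lemma 4.3:** Start with $b\in\mathcal L$ satisfying $\Psi(b)=0$. On an edge $(x,y)$ with $b(x)\ge b(y)$, the energy of $b$ is at most that of $g_{xy}$, and hence at most 3. So $0<\pi(b)=\mathcal E(b)+1\le3m+1$.

While $\pi(b)>\rho$, compute all $g_{xy}$ for the current $b$. If $b\vee g_{xy}$ and $b\wedge g_{xy}$ are both feasible for some pair, replace $b$ by the one with smaller surplus. Otherwise stop.

By modularity and (3), the new surplus is at most $(\pi(b)+4)/2\le\frac34\pi(b)$. Each replacement raises $\Psi(b)$ by at most 3. So there are at most $J$ replacements, and $\Psi(b)\le3J$ throughout.

Suppose we stop with $\pi(b)>\rho$. For every pair $x,y$, some $w\in\{b\wedge g_{xy},\,b\vee g_{xy}\}$ has $\pi(w)<0$. Then $\mathcal E(w)<\Psi(w)$, so
$$\Phi(w)\le2\Psi(w)\le6J+6=A.$$
Note that $b\wedge g_{xy}$ agrees with $b$ at $x$, and $b\vee g_{xy}$ agrees with $b$ at $y$.

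If every $x$ has a $y$ with $\Phi(b\wedge g_{xy})\le A$, these assignments form a support family below $b$. Otherwise some $x$ has $\Phi(b\vee g_{xy})\le A$ for every $y$, and these form a support family above $b$. $\square$

### B.2 Decomposing a Tree

Give each edge the resistance $r_e=\ell(e)^{p/(p-1)}$. Given a spanning tree, the **stretch** $\mathsf{st}(e)$ is the resistance of the tree path between the ends of $e$, divided by $r_e$. Elkin et al. (2008) construct, in deterministic polynomial time, a spanning tree $H$ with $\sum_e\mathsf{st}(e)=\widetilde O(m)$. Fix such a tree and root it.

Call $Z\subseteq V$ **closed** if it contains the root and the lowest common ancestor of any two of its members. The **pieces** of $Z$ are the components of $H-Z$. For a piece $C$, let $\partial C\subseteq Z$ be its set of tree neighbors. Let $\mathcal E_C$ be the energy on tree edges with an endpoint in $C$. Then $\sum_C\mathcal E_C\le\mathcal E$.

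When $Z$ is closed, $\partial C$ consists of one vertex above $C$ and at most one below it. A lower neighbor determines $C$. So at most $2|Z|$ different sets occur as $\partial C$.

**Claim B.1.** *Given a closed set, nonnegative vertex weights of total $M$, and $\theta>0$, we can add at most $2M/\theta$ vertices to obtain a closed set whose pieces each have weight at most $\theta$.*

**Proof:** Repeatedly select a lowest vertex whose remaining subtree has weight above $\theta$, and discard that subtree. At most $M/\theta$ vertices are selected. When a vertex is added to a closed set, closure is restored by adding its deepest common ancestor with a member of that set. $\square$

**Claim B.2.** *Suppose that, for every piece $C$, the edges of $G$ with an endpoint in $C$ have total stretch at most $\sigma$. If an assignment $q$ vanishes on $Z$, then*
$$\mathcal E(q)\le\sigma^{p-1}\sum_C\mathcal E_C(q).$$

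**Proof:** Take an edge $e=(x,y)$ and its tree path. If the path meets $Z$, remove the part between its first and last vertices in $Z$, at both of which $q$ vanishes. The absolute differences of $q$ on the remaining edges sum to at least $|q(x)-q(y)|$. Each remaining edge touches a piece containing $x$ or $y$. Hölder's inequality gives
$$\frac{|q(x)-q(y)|^p}{\ell(e)^p}\le\mathsf{st}(e)^{p-1}\sum_{C:\,C\cap\{x,y\}\ne\emptyset}\mathcal E_C(q).$$
Sum over $e$. Since $p\ge2$, the coefficient of each $\mathcal E_C(q)$ is at most $\sigma^{p-1}$. $\square$

### B.3 Patching

**Proof of Lemma 4.4:** Assume that all $g_x\le b$. The other case follows by exchanging $\vee$ and $\wedge$. Put $P=\pi(b)$, so that $P>\rho\ge\tau$ and $\mathcal E(b)\le P+A\le2P$. Let
$$\sigma=m^{1/p-1}\sum_e\mathsf{st}(e)=\widetilde O(m^{1/p}).$$

*Choosing the pieces.* Start with the root and apply Claim B.1 twice.

- Weight each vertex by the stretch of its incident edges in $G$, and take $\theta=\sigma$. This adds at most $4m^{1-1/p}\le4P/\tau$ vertices.
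- Weight each vertex by the energy of $b$ on its incident tree edges, and take $\theta=\tau$. This adds at most $8P/\tau$ vertices.

These vertices and the root form the first batch, of size at most $13P/\tau$.

Given a nonempty batch $B$, weight each vertex by the total energy of the $g_z$, $z\in B$, on its incident tree edges. Apply Claim B.1 with $\theta=\tau$. The added vertices form the next batch, which has size at most $4A|B|/\tau=|B|/50$.

The process ends after at most $1+\log_2n$ batches, with a closed set $Z$ of size $r\le14P/\tau$. In particular, $Ar\le0.07P$. List the supports of the vertices of $Z$ as $g_1,\dots,g_r$, and define $\Lambda_C=\mathcal E_C(b)+\sum_j\mathcal E_C(g_j)$. Pieces only shrink during the process, so
$$\Lambda_C\le\tau(2+\log_2n),\qquad \sum_C\Lambda_C\le P+A+Ar\le2P. \tag{4}$$
The hypothesis of Claim B.2 also holds.

*Defining the patches.* Let $\pi_C(v)$ be $-1/\lambda$ times the number of outliers of $v$ in $C$. A **patch** on $C$ consists of a base $g$ and a replacement $w$ that agree on $\partial C$. Its **gain** is $\pi_C(w)-\pi_C(g)$ and its **cost** is $\mathcal E_C(w-g)$. To apply it is to replace $g$ by $w$ on $C$.

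For each piece $C$, let
$$u_0=\bigvee_{z\in\partial C}g_z,\qquad u_j=u_{j-1}\vee g_j\quad(1\le j\le r).$$
Every $u_j$ agrees with $b$ on $\partial C$. The last, $u_r=\bar g=\bigvee_jg_j$, does not depend on $C$ and agrees with $b$ on all of $Z$. Define $r+1$ patches on $C$:

- patch $0$ has base $u_0$ and replacement $b$;
- patch $j\ge1$ has base $g_j$ and replacement $g_j\wedge u_{j-1}$.

The latter is a valid patch because $g_j\le b=u_{j-1}$ on $\partial C$.

Group the patches numbered $0$ by $\partial C$, and group the others by $j$. There are at most $3r$ groups. Within a group, the patches lie on distinct pieces and share a base, which has $\Phi\le2A$.

*Total gain.* By modularity, patch $j\ge1$ has gain $\pi_C(u_{j-1})-\pi_C(u_j)$. The gains on $C$ therefore sum to $\pi_C(b)-\pi_C(\bar g)$. Since $\bar g=b$ on $Z$ and $\bar g\in\mathcal L$, inequality (3) shows that the total gain is
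$$\pi(b)-\pi(\bar g)\ge P-(\mathcal E(\bar g)+1)\ge P-Ar-1\ge0.9P.$$

*Total cost.* Submodularity gives
$$\mathcal E_C(g_j\wedge u_{j-1})\le\mathcal E_C(g_j)+\mathcal E_C(u_{j-1})-\mathcal E_C(u_j).$$
As $\mathcal E_C(u_0)\le\Lambda_C$, the left sides sum to at most $2\Lambda_C$. We also have $\mathcal E_C(w-g)\le2^{p-1}(\mathcal E_C(w)+\mathcal E_C(g))$. So the costs on $C$ sum to at most $2^{p+1}\Lambda_C$. By (4), each patch costs $O(\log^2m)$, and all patches together cost at most $2^{p+2}P$.

*Selecting patches.* Discard every patch whose gain is less than $2^{-p-4}$ times its cost. The discarded gains sum to at most $P/4$. The remaining gains are nonnegative and sum to at least $P/2$. Hence some group has remaining gain at least
$$\frac{P}{6r}\ge\frac{\tau}{84}\ge2A.$$

Take patches from this group until their gain first reaches $2A$. Those before the last cost at most $2^{p+5}A$ together. So the selected patches cost $O(\log^2m)$ in all.

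Apply them to their common base $g$, obtaining $v$. By (3), $\pi(v)\ge\pi(g)+2A\ge0$, so $v$ is feasible. The difference $v-g$ vanishes on $Z$, and $\sum_C\mathcal E_C(v-g)$ is the total selected cost. By Claim B.2,
$$\mathcal E(v)\le2^{p-1}\bigl(2A+\sigma^{p-1}\,O(\log^2m)\bigr)=\widetilde O(m^{1-1/p}).\qquad\square$$

### B.4 Rounding and Rescaling

**Proof of Theorem 4.1:** We may assume that $G$ is connected. Otherwise we solve each component for every budget and divide the budget by dynamic programming. If a constant assignment is feasible, we return it.

Otherwise every feasible assignment keeps two distinct integer labels. These are joined by a path of length at most $nW$, so
$$(nW)^{-p}\le\mathsf{OPT}\le m(2W)^p.$$

Let $R$ consist of the multiples of $1/(mnW)$ in $[-W,W]$. Clip an optimal assignment to this interval and round it down to $R$. No kept label is lost. Clipping does not increase the energy. Rounding changes the gradient vector by at most $m^{1/p}/(mnW)\le\mathsf{OPT}^{1/p}$ in the $p$-norm. Thus some feasible $v^*\in R^V$ has $\mathcal E(v^*)\le2^p\,\mathsf{OPT}$.

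Try each power of two in the relevant range as an upper bound on $\mathcal E(v^*)$, rescaling the energy so that this bound is 1. Run the algorithms of Lemmas 4.2–4.4, abandoning the run if $\mathcal L$ ceases to contain a feasible assignment. Return the best feasible output. One valid guess is within a factor of two of $\mathcal E(v^*)$, and it gives the claimed ratio.

For $p=2$, choose $R$ as above. Then replace $G$ by a reweighted subgraph with $O(n)$ edges that preserves every energy within a factor of two. Batson, Spielman and Srivastava (2012) construct one in deterministic polynomial time. Lemmas 4.2–4.4 allow arbitrary positive lengths, so the ratio becomes $\widetilde O(\sqrt n)$. $\square$

## C Proof for Directed Graphs

**Proof of Theorem 5.1:** Take $\Gamma$, $\Delta$ and $d$ as in the first part of the proof of Theorem 3.3, and let $\Gamma$ have $M\ge1$ edges. Create a hub for each vertex of $\Gamma$, and a ground vertex. Add the following terminals, using arcs of length 1.

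- Each edge of $\Gamma$ gets two terminals labeled 1, each with arcs to both of its hubs.
- Each hub has arcs to $d$ new terminals labeled 0.
- The ground has arcs to $2M$ new terminals labeled 0.

Add an arc of length $2N$ from each hub to the ground, and set $k=2M-1$. There are $m=O(N\Delta)$ arcs.

Suppose $2e(S)>d|S|$. Assign 1 to the hubs of $S$, to their $d|S|$ terminals, and to the terminals of edges inside $S$. Assign 0 elsewhere. This has $2M-2e(S)+d|S|\le k$ outliers and energy $|S|(2N)^{-p}$.

Conversely, let $v$ be feasible with energy below $4^{-p}$. Some terminal of the ground is kept, so the ground has value below $1/4$. Let $S$ be the set of hubs with value above $3/4$. Every kept edge terminal has both of its hubs in $S$, and no hub in $S$ keeps any of its $d$ terminals. Feasibility therefore forces $2e(S)>d|S|$. The arcs from $S$ to the ground have energy at least $|S|(4N)^{-p}$. Since $N(4N)^{-p}\le4^{-p}$, we obtain
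$$(4N)^{-p}\min\{\mu,N\}\le\mathsf{OPT}\le(2N)^{-p}\mu.$$

As before, the dense and random cases are separated by a factor $\Omega(N^{1-2\alpha})$, while $m^{1-\epsilon}=O(N^{1-3\alpha})$. $\square$
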